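# Sharp sampling conditions for the Strang splitting estimator in elliptic and hypoelliptic diffusions with Pearson-type noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Strang splitting estimator of Pilipović, Samson and Ditlevsen is known to be asymptotically normal when $N$ observations are taken with a step $h$ such that $Nh^2\to0$. We determine the exact condition for smooth elliptic and second-order hypoelliptic models with Pearson-type noise. The drift estimator has asymptotic bias $hb$ for an explicit vector $b$. The centered central limit theorem holds if $Nh^3\to0$ and, when $b\neq0$, only then. The diffusion estimator needs only $Nh^4\to0$, and in elliptic models with additive noise the drift estimator needs only $Nh^5\to0$. These exponents are also sharp. After a vanishing fraction of the transitions is discarded, explicit Newton corrections give the same Gaussian limit under $Nh^p\to0$ for any prescribed $p$. Finite Fisher information is then the only integrability condition, and uniform ellipticity is not needed. We apply the results to the Wright–Fisher diffusion and the Student Kramers oscillator, which lie outside the existing theory. For the oscillator we also treat the unmodified estimator, although only finitely many moments exist.

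## 1 Introduction

Many stochastic differential equations (SDEs) used in applications have noise that depends on the state. The variance of an allele frequency vanishes at the boundary of the simplex, and a variance that grows quadratically produces heavy tails. Pearson diffusions, which have linear drift and quadratic variance, describe both effects and have explicit conditional moments (Forman and Sørensen, 2008).

Pilipović, Samson and Ditlevsen (2026), cited below as PSD, use these moments to estimate multivariate models with nonlinear drift. They split the SDE into a Pearson diffusion and an ordinary differential equation, and derive a pseudo-likelihood from the Strang composition of the two. Their main theorem gives asymptotic normality under $Nh^2\to0$. The same condition appears in their work on additive noise (Pilipović et al., 2024, 2025). Fang, Spanò and Tamborrino (2026) develop splitting estimators for Hölder continuous noise. Jensen, Cornelius and Ditlevsen (2026) compute the one-step errors in the mean and variance of the Strang scheme for scalar SDEs with additive noise, and study their effect on the estimator by simulation.

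Two questions remain. First, the Euler estimator is also asymptotically normal under $Nh^2\to0$, so the theorem does not distinguish the two methods. Second, the theorem does not reach the two models that motivate it. Its limit covariance contains the inverse of the diffusion matrix, and it assumes moments of all orders. For the Wright–Fisher diffusion that inverse blows up at the boundary. For the Student Kramers oscillator it does not exist, and high moments are infinite.

Other estimators allow weaker sampling conditions. Kessler (1997), Uchida and Yoshida (2012) and Kamatani and Uchida (2015) reach $Nh^p\to0$ for any $p$ in elliptic models. Iguchi and Beskos (2023) and Uchida, Yano and Yoshida (2026) do so in hypoelliptic models. These works assume moments of all orders and noise in the rough coordinates that is nondegenerate on the whole space. Nguyen (2026) treats the exact likelihood and density expansions, and obtains sharp sampling conditions for the latter. He allows some heavy-tailed models, but requires uniform ellipticity and Lipschitz drift. Cheng, Hufnagel and Masuda (2021) treat the scalar square-root process. None of these results covers either of the two examples.

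The main contributions of this paper are:

1. We compute the asymptotic bias of the Strang estimator and replace $Nh^2\to0$ by the sharp condition $Nh^3\to0$. We also find the sharp exponents $4$ for the diffusion parameter and $5$ for the drift under elliptic additive noise.
2. We prove the limit theorem for second-order hypoelliptic models, and show that the estimator can be inconsistent for third-order models.
3. We construct corrected estimators that attain the same limit under $Nh^p\to0$ for any $p$. They need no uniform ellipticity, and no integrability beyond finite Fisher information.
4. We verify the assumptions and compute the bias for both examples. For the Student Kramers oscillator we also prove the limit theorem for the unmodified estimator.

The objective function is that of PSD, and the general plan of the asymptotic proof is Kessler's. Subtracting the conditional mean of an approximate score goes back to Bibby and Sørensen (1995), and iterated Newton steps for diffusions appear in Kamatani and Uchida (2015). Small-$h$ expansions of estimator bias appear in Aït-Sahalia and Mykland (2004). Like Nguyen (2026), we use polynomial decay of $h$ to control all observed transitions at once.

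Section 2 gives the model and assumptions, Section 3 the main results, and Section 4 the applications. Section 5 computes the mean of the score. The remaining proofs are in the Supplementary Material.

***Notation.*** The state space $\mathcal X\subset\mathbb R^d$ is open, and
$$\rho(x)=1+|x|+\operatorname{dist}(x,\partial\mathcal X)^{-1},$$
where the last term is zero if $\mathcal X=\mathbb R^d$. Positive constants $c,C$ may change from line to line. The class $\mathcal P$ consists of the smooth functions of $(x,\theta)$ whose derivatives of every order, including zero, have a bound $C\rho(x)^C$ uniform in $\theta$. The constant may depend on the derivative. We write $R(a,x)$ for a quantity bounded by $Ca\rho(x)^C$, and $\nu(g)=\int g\,d\nu$. The subscript $0$ on a coefficient means evaluation at the true parameter. A dot denotes the derivative in one parameter coordinate, and $\star$ a block determined by symmetry.

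## 2 Problem setup

Let $\theta=(\theta^{(1)},\theta^{(2)})$ range over the closure of $\Theta=\Theta_1\times\Theta_2$, where both factors are open, bounded and convex. One block may be absent. The true value $\theta_0$ lies in $\Theta$. The process $X=(Q,V)$ takes values in $\mathcal X\subset\mathbb R^{d_q}\times\mathbb R^{d_v}$ and solves
$$dQ_t=PV_t\,dt,\qquad dV_t=F(X_t;\theta^{(1)})\,dt+\Sigma(X_t;\theta^{(2)})\,dW_t,\qquad X_0=x_0.\tag{1}$$
The matrix $P$ is known and has rank $d_q$. Elliptic models correspond to $d_q=0$, and second-order SDEs to $P=I$. The noise is of Pearson type: the entries of $S=\Sigma\Sigma^\top$ are polynomials in $x$ of degree at most two. We observe $X$ at $t_k=kh$, $0\le k\le N$.

We fix a splitting
$$F(x;\theta^{(1)})=G(x;\theta^{(1)})+n(x;\theta^{(1)}),$$
with $G$ affine in $x$. Let $\mathbb L$ be the generator of (1), and let $\mathbb L^{[1]}$ be the generator with $F$ replaced by $G$. For a vector field $g$, put $\partial_g=\sum_i g_i\partial_{v_i}$, so that $\mathbb L=\mathbb L^{[1]}+\partial_n$. We also set
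$$\bar K=\operatorname{diag}\big(S,\tfrac1{12}PSP^\top\big),\qquad \Pi=P^\top(PSP^\top)^{-1}P.$$
In elliptic models $\bar K=S$ and $\Pi=0$. For second-order SDEs $\Pi=S^{-1}$.

### 2.1 Examples

#### 2.1.1 Multivariate Wright–Fisher diffusion

Consider one locus with $L$ alleles. The state $x=(x_1,\dots,x_{L-1})$ lies in the open simplex, and $x_L=1-\sum_{i<L}x_i$. Here $d_q=0$ and
$$F_i(x)=\sum_{j\le L,\ j\neq i}(\pi_{ji}x_j-\pi_{ij}x_i)+x_i(\lambda_i-\lambda^\top x),\qquad S(x)=\operatorname{diag}(x)-xx^\top.\tag{2}$$
The parameters are the mutation rates $\pi_{ij}$ and the selection vector $\lambda\in\mathbb R^{L-1}$.

#### 2.1.2 The Student Kramers oscillator

This model was introduced by PSD. Here $\mathcal X=\mathbb R^2$, $P=1$ and
$$F(q,v)=-\eta v+a_3q^3+a_2q^2+a_1q+a_0,\qquad S(v)=\alpha v^2+\beta v+\gamma.\tag{3}$$
We assume $a_3<0$, $\alpha>0$ and $\beta^2<4\alpha\gamma$ on $\overline\Theta$. As in PSD, the damping belongs to $G$, so $n$ is a cubic polynomial in $q$ alone.

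### 2.2 Assumptions

- **(A1)** The functions $G,n,S$ belong to $\mathcal P$. The matrix $S$ is positive definite on $\mathcal X\times\overline\Theta$, and $\|S^{-1}\|\le C\rho^C$.
- **(A2)** Under $\theta_0$ the solution stays in $\mathcal X$. There is a probability measure $\nu$ on $\mathcal X$ such that $T^{-1}\int_0^Tg(X_t)\,dt\to\nu(g)$ in probability for every continuous $\nu$-integrable $g$ with $|g|\le C\rho^C$.
- **(A3)** If $F=F_0$ $\nu$-almost everywhere, then $\theta^{(1)}=\theta^{(1)}_0$. If $S=S_0$ $\nu$-almost everywhere, then $\theta^{(2)}=\theta^{(2)}_0$.
- **(A4)** The information matrix $\mathbf C=\operatorname{diag}(\mathbf C_1,\mathbf C_2)$ is finite and positive definite, where, at $\theta_0$,
$$[\mathbf C_1]_{ij}=\nu\big(\partial_{\theta^{(1)}_i}F^\top S^{-1}\partial_{\theta^{(1)}_j}F\big),\qquad [\mathbf C_2]_{ij}=\tfrac12\nu\big(\operatorname{Tr}[\bar K^{-1}(\partial_{\theta^{(2)}_i}\bar K)\bar K^{-1}\partial_{\theta^{(2)}_j}\bar K]\big).$$
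- **(A5)** $h\to0$, $Nh\to\infty$, and $Nh^p\to0$ for some $p$, which may be arbitrarily large.

Assumption (A1) asks for more smoothness than the three derivatives in PSD, although each result uses only finitely many derivatives. We do not need their one-sided Lipschitz condition or their global invertibility of the nonlinear flow.

In elliptic models $\mathbf C$ is the matrix of PSD, and $\mathbf C^{-1}$ is the efficiency bound in the setting of Gobet (2002). In hypoelliptic models $\mathbf C$ agrees with the matrix in Uchida, Yano and Yoshida (2026).

## 3 Main results

### 3.1 Strang splitting estimator

The operator $\mathbb L^{[1]}$ preserves polynomials of degree at most two. The mean and covariance of the Pearson component are therefore given by matrix exponentials:
$$\mu_h=e^{h\mathbb L^{[1]}}x,\qquad \Omega_h=e^{h\mathbb L^{[1]}}(xx^\top)-\mu_h\mu_h^\top.$$
Let $f_t$ be the flow of the vector field $(0,n)$. Put $x^+=f_{h/2}(x)$ and $Z=f_{-h/2}(y)-\mu_h(x^+)$, and define
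$$\ell_h(x,y;\theta)=\log\det\Omega_h(x^+)+Z^\top\Omega_h(x^+)^{-1}Z-2\log\det Df_{-h/2}(y).$$
The estimator $\hat\theta_N$ is a measurable minimizer over $\overline\Theta$ of
$$\mathcal L(\theta)=\sum_{k=1}^Nw_k\,\ell_h(X_{t_{k-1}},X_{t_k};\theta),\qquad w_k=\mathbf 1\{\rho(X_{t_{k-1}})\le r_N\}.\tag{4}$$
Let $\epsilon_N=h+(Nh)^{-1/2}$. We consider two cases.

- **(U) Untrimmed.** Here $r_N=\infty$, so $\hat\theta_N$ is exactly the estimator of PSD. We assume that $\mathcal X=\mathbb R^d$ and, as they do, that $\nu$ has moments of all orders.
- **(T) Trimmed.** Here $r_N\to\infty$ and $\log r_N=o(\log\epsilon_N^{-1})$, for example $r_N=\log\epsilon_N^{-1}$. Nothing further is assumed about $\mathcal X$ or $\nu$.

In both cases (4) is defined on all of $\overline\Theta$ with probability tending to one (Lemma S1). Estimators are set to an arbitrary value when their definition fails.

We write $\tilde O(a_N)$ for $O_{\mathbb P}(a_N)$ under (U), and for $O_{\mathbb P}(a_Nr_N^C)$ with some $C$ under (T). In both cases $\tilde O(\epsilon_N^\delta)=o_{\mathbb P}(1)$ for every $\delta>0$. We also put
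$$\nu_N(g)=\frac1N\sum_{k=1}^Nw_kg(X_{t_{k-1}}),\qquad \mathbf D_N=\operatorname{diag}\big(\sqrt{Nh}\,I,\sqrt N\,I\big).$$

### 3.2 Mean of the score

Write $\partial_j=\partial_{v_j}$, $\Gamma=D_vG$ and $\Lambda=D_vn$, and set
$$\kappa_{j,kl}=\sum_iS_{ji}\partial_iS_{kl},\qquad H=2\Lambda S+S\Lambda^\top-\partial_nS,\qquad Y=S\Gamma^\top-\Gamma S-\partial_GS.$$
The *bias function* $B$ has one component for each coordinate of $\theta^{(1)}$, namely
$$B=-\frac14\sum_{i,j,k,l}\partial_j\partial_k\dot n_i\,\Big[(S^{-1}-\Pi)_{il}\,\kappa_{l,jk}+2(S^{-1}+\Pi)_{il}\,\kappa_{j,kl}\Big]+\frac16\operatorname{Tr}\Big[(3\dot\Lambda-\dot YS^{-1})^\top\Pi H\Big].\tag{5}$$

**Proposition 3.1 (Mean of the score).** *Assume (A1). There are functions $m_j\in\mathcal P$ such that, for every $x$, $\theta$ and $J\ge2$, the solution started at $x$ satisfies*
$$\mathbb E_\theta\Big[\nabla_\theta\ell_h(x,X_h;\theta)\,\mathbf 1\{\sup_{t\le h}|X_t-x|\le h^{1/3}\}\Big]=\sum_{j=2}^Jh^jm_j(x;\theta)+O(h^{J+1}).$$
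*The drift component of $m_2$ is $B$.*

Each $m_j$ is obtained by finitely many differentiations of the coefficients, as described in Section 5. The first term of (5) comes from the skewness of the increment, which the Gaussian approximation ignores. The second occurs only in hypoelliptic models and comes from an error in the covariance between $Q$ and $V$.

For a scalar SDE, (5) reduces to $B=-\frac34\dot F''S'$. In any elliptic model $B$ does not depend on the splitting, since $n$ and $F$ have the same second derivatives. We have $B\equiv0$ for additive noise if the model is elliptic or if $n$ depends on $q$ alone.

### 3.3 Asymptotic results

From now on $B$ is evaluated at $\theta_0$. If it is $\nu$-integrable, which is automatic under (U), we put
$$b=-\tfrac12\mathbf C_1^{-1}\nu(B).$$

**Theorem 3.2 (Consistency and expansion of the estimator).** *Assume (A1)–(A5) and either (U) or (T). Then $\hat\theta_N\to\theta_0$ in probability, and*
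$$\hat\theta^{(1)}_N-\theta^{(1)}_0=\frac{\zeta^{(1)}_N}{\sqrt{Nh}}+h\,b_N,\qquad \hat\theta^{(2)}_N-\theta^{(2)}_0=\frac{\zeta^{(2)}_N}{\sqrt N}+\tilde O(h^2),$$
*where $\zeta_N\xrightarrow{d}\mathcal N(0,\mathbf C^{-1})$ and $b_N=\tilde O(1)$. If $B$ is $\nu$-integrable, then $b_N\to b$ in probability. If $B\equiv0$, then $b_N=\tilde O(h)$.*

**Theorem 3.3 (Asymptotic normality of the estimator).** *Assume (A1)–(A5) and (U).*

*(i) If $Nh^3\to c_*\in[0,\infty)$, then*
$$\mathbf D_N(\hat\theta_N-\theta_0)\xrightarrow{d}\mathcal N\left(\begin{pmatrix}\sqrt{c_*}\,b\\0\end{pmatrix},\mathbf C^{-1}\right).\tag{6}$$
*If $Nh^3\to\infty$, then $h^{-1}(\hat\theta^{(1)}_N-\theta^{(1)}_0)\to b$ in probability. In particular, when $b\ne0$, convergence to $\mathcal N(0,\mathbf C^{-1})$ holds if and only if $Nh^3\to0$.*

*(ii) If $Nh^4\to0$, then $\sqrt N(\hat\theta^{(2)}_N-\theta^{(2)}_0)\xrightarrow{d}\mathcal N(0,\mathbf C_2^{-1})$.*

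*(iii) If $B\equiv0$ and $Nh^5\to0$, then $\sqrt{Nh}(\hat\theta^{(1)}_N-\theta^{(1)}_0)\xrightarrow{d}\mathcal N(0,\mathbf C_1^{-1})$.*

*Under (T) in place of (U), part (i) holds whenever $B$ is $\nu$-integrable. Parts (ii) and (iii) then hold with the exponents $4$ and $5$ replaced by any smaller numbers.*

The theorems follow from two lemmas, both stated under the assumptions of Theorem 3.2. Let $\mathbf C_N(\theta)=\mathbf D_N^{-1}\nabla^2\mathcal L(\theta)\mathbf D_N^{-1}$.

**Lemma 3.4.** *We have $|\hat\theta_N-\theta_0|=\tilde O(\epsilon_N^{1/4})$, and $\mathbf C_N(\theta_0)\to2\mathbf C$ in probability. On $\overline\Theta$, the map $\mathbf C_N$ has Lipschitz constant $\tilde O(1)$, and its off-diagonal blocks are uniformly $\tilde O(\sqrt h)$.*

**Lemma 3.5.** *For every $J\ge2$ there is a sequence $\mathbf s_N\xrightarrow{d}\mathcal N(0,4\mathbf C)$ such that*
$$\nabla\mathcal L(\theta_0)=\mathbf D_N\mathbf s_N+N\sum_{j=2}^Jh^j\nu_N(m_j(\cdot;\theta_0))+\tilde O(Nh^{J+1}).$$

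The next proposition shows that the remaining exponents are sharp and that some restriction on the hypoelliptic structure is necessary.

**Proposition 3.6.** *(a) The conditions $Nh^4\to0$ and $Nh^5\to0$ in Theorem 3.3 are each necessary in some scalar model with additive noise.*

*(b) Consider the third-order model*
$$dX^1=X^2dt,\qquad dX^2=X^3dt,\qquad dX^3=-(\theta X^1+3X^2+3X^3)\,dt+dW,$$
*with $\theta_0=1$ and $\Theta=(0.1,2)$. If the vector field $(0,0,-\theta x^1)$ is split off, the Strang estimator converges in probability to $1/6$ as $h\to0$ and $Nh\to\infty$.*

The model in (b) satisfies the assumptions of PSD as they are stated. Their consistency theorem therefore does not extend to all hypoelliptic models.

### 3.4 Corrected estimators

For $J\ge2$ define the compensated score
$$\mathcal G_J(\theta)=\nabla\mathcal L(\theta)-N\sum_{j=2}^Jh^j\nu_N(m_j(\cdot;\theta)).$$
Starting from $\hat\theta^{[1]}_N=\hat\theta_N$, set
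$$\hat\theta^{[J]}_N=\hat\theta^{[J-1]}_N-\nabla^2\mathcal L(\hat\theta_N)^{-1}\,\mathcal G_J(\hat\theta^{[J-1]}_N).$$
These steps require no further optimization.

**Theorem 3.7 (Asymptotic normality of the corrected estimators).** *Assume (A1)–(A5), and let $J\ge2$. Suppose either that (U) holds and $Nh^{2J+1}\to0$, or that (T) holds and $Nh^p\to0$ for some $p<2J+1$. Then*
$$\mathbf D_N(\hat\theta^{[J]}_N-\theta_0)\xrightarrow{d}\mathcal N(0,\mathbf C^{-1}).$$

Under (T), neither $B$ nor the $m_j$ need be integrable. The only integrability required is that $\mathbf C$ be finite at $\theta_0$.

## 4 Application to the examples

In this section, conditions on parameters refer to their true values, and the coefficients of $G$ are smooth in $\theta^{(1)}$.

### 4.1 Multivariate Wright–Fisher diffusion

**Theorem 4.1.** *If $\pi_{ij}>1/2$ for all $i\ne j$, then model (2) satisfies (A1)–(A4). For every splitting, the mutation components of $B$ vanish and*
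$$B_{\lambda_k}(x)=\tfrac32(1-Lx_k).$$
*Hence Theorems 3.2, 3.3 and 3.7 apply under (T). Moreover, $b\neq0$ unless every allele has stationary mean frequency $1/L$.*

### 4.2 The Student Kramers oscillator

**Theorem 4.2.** *If $\alpha<2\eta$, then model (3) satisfies (A1)–(A4), but $\nu$ does not have moments of all orders. The bias function is*
$$B=-\tfrac16\,\dot G\,n\,(S'/S)^2,$$
*and it is $\nu$-integrable. Hence Theorems 3.2, 3.3 and 3.7 apply under (T). For the splitting $n=a_3q^3+a_2q^2$, we have $b\ne0$ at every such parameter value.*

Here $[\mathbf C_2]_{ij}=\nu(S^{-2}\partial_{\theta^{(2)}_i}S\,\partial_{\theta^{(2)}_j}S)$. This is twice the matrix used in the simulation study of PSD, because the position also carries information about the noise.

Although (U) fails for this model, trimming can be avoided.

**Theorem 4.3.** *Consider model (3) with $h\to0$, $Nh\to\infty$ and $Nh^3\to c_*<\infty$. Suppose either that $\alpha<\eta$, or that $\alpha<2\eta$ and $Nh^{7/3}$ is bounded. Then the untrimmed Strang estimator satisfies (6).*

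The condition $\alpha<\eta$ holds for the values $(\eta,\alpha)=(30,20)$ simulated by PSD, and for the values $(67.9,64.3)$ that they fit to ice core data.

## 5 Technical details

This section proves Proposition 3.1. Since $S$ is positive definite, we may take $\Sigma=S^{1/2}$, which belongs to $\mathcal P$.

### 5.1 Moments of one increment

For $x=(q,v)$ and $y=(y_q,y_v)$, define $u=(u_0,u_1)$ by
$$u_0=y_v-v,\qquad u_1=h^{-1}(y_q-q)-\tfrac12P(v+y_v).$$
The linear part of $y\mapsto u$ is $\mathsf T_hy=(y_v,\ y_q/h-Py_v/2)$. For $y=X_h$, integration by parts gives
$$u=\int_0^h\psi(t/h)\,dV_t,\qquad \psi(s)=\begin{pmatrix}I\\(\frac12-s)P\end{pmatrix}.$$

Start the process at $x$, and let $\tau$ be its exit time from the ball of radius $1/(2\rho(x))$ around $x$. This ball lies in $\mathcal X$, and $\rho\le2\rho(x)$ on it. Put
$$M_t=\int_0^{t\wedge\tau}\Sigma\,dW,\qquad U=\int_0^{h\wedge\tau}\psi(t/h)\,dV_t.$$
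For a matrix $D$ and a symmetric matrix $E$, let
$$\mathcal K(D,E)=\begin{pmatrix}\frac12(E+DS+SD^\top)&\star\\[2pt] \frac1{12}P(SD^\top-DS-E)&\frac1{24}PEP^\top\end{pmatrix}.$$

**Lemma 5.1.** *The following hold for $h\le1$ and every integer $l\ge1$.*

*(a) $\mathbb E\sup_{t\le h}|X_{t\wedge\tau}-x|^l+\mathbb E|U|^l=R(h^{l/2},x)$ and $\mathbb P(\tau\le h)=R(h^l,x)$. Moreover, $U/\sqrt h$ is within $R(\sqrt h,x)$ in $L^l$ of a $\mathcal N(0,\bar K(x))$ vector.*

*(b) Every mixed moment of $U$ of order $i$ equals $\sum_{i/2\le j<l}h^jc_j(x;\theta)+R(h^l,x)$, with integers $j$ and coefficients $c_j\in\mathcal P$.*

*(c) $\mathbb EU=h\psi(\frac12)F+R(h^2,x)$ and $\operatorname{Cov}U=h\bar K+h^2\mathcal K(D_vF,\mathbb LS)+R(h^3,x)$.*

**Proof.** On the ball, the coefficients and their derivatives are $R(1,x)$. Part (a) follows from the Burkholder–Davis–Gundy and Markov inequalities. The Gaussian vector is $h^{-1/2}\int_0^h\psi(t/h)\Sigma(x)\,dW_t$.

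For a polynomial $\phi$, iterating Dynkin's formula and using the bound on $\mathbb P(\tau\le h)$ gives
$$\mathbb E\phi(X_{h\wedge\tau})=\sum_{j<l}\frac{h^j}{j!}\mathbb L^j\phi(x)+R(h^l,x).\tag{7}$$
On $\{\tau>h\}$, a monomial in $U$ is a polynomial in $(x,X_h,h^{-1})$. So (7) expands its mean in integer powers of $h$. By (a), the coefficients of the powers below $i/2$ vanish. This proves (b).

By (b), it suffices to identify the coefficients in (c) at a fixed $x$. Itô's formula gives, in $L^l$,
$$U=h\psi(\tfrac12)F+\int_0^h\psi(t/h)\,dM_t+\int_0^h\psi(t/h)\,D_vF\,M_t\,dt+O(h^2).\tag{8}$$
Also $\mathbb ES(X_{t\wedge\tau})=S+t\mathbb LS+O(t^2)$. The coefficient of $h$ in $\operatorname{Cov}U$ is thus $\int_0^1\psi S\psi^\top ds=\bar K$, and that of $h^2$ is
$$\int_0^1s\,\psi(s)(\mathbb LS)\psi(s)^\top ds+\iint_{0<s<t<1}\big[\psi(t)D_vF\,S\,\psi(s)^\top+\text{transpose}\big]\,ds\,dt.$$
Evaluating the integrals gives $\mathcal K(D_vF,\mathbb LS)$. ∎

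### 5.2 Expansion of the objective function

Put $z=\mathsf T_hZ$ and $K_h=h^{-1}\mathsf T_h\Omega_h(x^+)\mathsf T_h^\top$. Up to a constant depending only on $h$, which we drop,
$$\ell_h=\log\det K_h+h^{-1}z^\top K_h^{-1}z-2\log\det D_uz.\tag{9}$$

**Lemma 5.2.** *There are $c,C_0>0$ such that, on $\{h+|u|\le c\rho(x)^{-C_0}\}$, the functions $z$, $K_h$, $K_h^{-1}$ and $h\ell_h$ are defined and smooth up to $h=0$. Each of their derivatives is $R(1,x)$. Moreover,*
$$K_h=\bar K+hK'+R(h^2,x),\qquad K'=\mathcal K(\Gamma,\mathbb L^{[1]}S)+\tfrac12\partial_n\bar K,\tag{10}$$
$$z=u-h\psi(\tfrac12)F(x)-\tfrac h2\psi(1)\big[n(q,v+u_0)-n(x)\big]+R(h^2,x).\tag{11}$$

**Proof.** By Gronwall's inequality, the flow near $x$ exists for $|t|\le c\rho(x)^{-C_0}$ and has derivatives $R(1,x)$.

Apply Lemma 5.1 with $F$ replaced by $G$. By (7), the expansion of $\operatorname{Cov}U$ is then the Laurent series in $h$ of $\mathsf T_h\Omega_h\mathsf T_h^\top$. Hence $h^{-1}\mathsf T_h\Omega_h\mathsf T_h^\top$ is a polynomial in the state with coefficients smooth at $h=0$, and its expansion begins with $\bar K+h\mathcal K(\Gamma,\mathbb L^{[1]}S)$. Evaluating it at $x^+$ gives (10). Since $\|\bar K^{-1}\|\le C\rho^C$, the bounds on $K_h^{-1}$ follow after decreasing $c$ and increasing $C_0$.

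Next, $y=(q+hP(v+u_0/2)+hu_1,\ v+u_0)$ is smooth in $(h,x,u)$. The $q$-component of $Z$ vanishes at $h=0$, so $z$ is smooth. Up to $R(h^2,x)$,
$$Z_v=u_0-hG(x)-\tfrac h2\big[n(x)+n(q,v+u_0)\big],\qquad h^{-1}Z_q=u_1+\tfrac12Pu_0-\tfrac h2PF(x).$$
This gives (11), and the claims about $h\ell_h$ follow from (9). ∎

Give $u$ weight $1$ and $h$ weight $2$. Expand $h\ell_h$ at $(h,u)=(0,0)$ and divide by $h$. This yields a series $\sum_{j\ge0}\ell^{(j)}$, where $\ell^{(j)}$ is a finite sum of monomials of weight $j$ with coefficients in $\mathcal P$. By (9)–(11),
$$\begin{aligned}\ell^{(0)}&=\log\det\bar K+h^{-1}u^\top\bar K^{-1}u,\qquad \ell^{(1)}=-2F^\top S^{-1}u_0,\\ \ell^{(2)}&=hF^\top S^{-1}F+\operatorname{Tr}\big[\Xi\,(uu^\top-h\bar K)\big],\end{aligned}\tag{12}$$
where $\Xi=-\bar K^{-1}K'\bar K^{-1}-\bar K^{-1}\psi(1)\Lambda\psi(\frac12)^\top$.

By Taylor's theorem, for every $l$ there is $j_l$ such that
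$$\Big\|\ell_h-\sum_{j\le j_l}\ell^{(j)}\Big\|_{C^3(\overline\Theta)}=R(h^l,x)\tag{13}$$
at the points of the domain of Lemma 5.2 with $|u|\le Ch^{1/3}$. This bound on $u$ holds when $\sup_{t\le h}|X_t-x|\le h^{1/3}$.

### 5.3 Proof of Proposition 3.1

Insert the moment expansions of Lemma 5.1(b) into $\sum_j\nabla_\theta\ell^{(j)}$ and collect powers of $h$. This defines $m_j\in\mathcal P$ for $j\ge0$, and (13) gives the expansion of the mean score. It remains to show that $m_0=m_1=0$ and to identify the drift component of $m_2$.

Fix $x$ and $\theta$. Expectations are restricted to the event in the proposition, whose complement has probability $O(h^l)$ for every $l$.

*Mean of $z$.* The Taylor series of $\mathbb Ef_{-h/2}(X_h)$ and $\mu_h(x^+)$ are obtained by applying $e^{h\mathbb L}e^{-h\partial_n/2}$ and $e^{h\partial_n/2}e^{h\mathbb L^{[1]}}$ to the identity function. These formal series agree through order $h^2$. Hence $\mathbb EZ=O(h^3)$, and
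$$\mathbb Ez_0=O(h^3),\qquad \mathbb Ez_1=O(h^2).\tag{14}$$

*Second moments.* By (11), $z=U-h\psi(\frac12)F-\frac h2\psi(1)\Lambda U_0+O(h^2)$ in $L^2$. Lemma 5.1(c) and (10) give
$$h^{-1}\mathbb Ezz^\top-K_h=h\Delta+O(h^{3/2}),\tag{15}$$
where
$$\Delta=\mathcal K(\Lambda,\partial_nS)-\tfrac12\partial_n\bar K-\tfrac12\big[\psi(1)\Lambda S\psi(\tfrac12)^\top+\text{transpose}\big]=\begin{pmatrix}0&\star\\ \frac1{12}PH&0\end{pmatrix}.$$

*Third moments.* Let $\tilde M=\int_0^h(\frac12-t/h)\,dM_t$. By (8) and (11), $z=(M_h,P\tilde M)+O(h^{3/2})$ in every $L^l$. Apply Itô's formula to the triple products and use $S(X_{t\wedge\tau})=S+\sum_i\partial_iS\,M^i_t+O(t)$. Up to $O(h^{5/2})$,
$$\begin{aligned}\mathbb EM^j_hM^k_hM^l_h&=\tfrac{h^2}2(\kappa_{l,jk}+\kappa_{j,kl}+\kappa_{k,jl}),\\ \mathbb EM^j_hM^k_h\tilde M^l&=\tfrac{h^2}{12}(\kappa_{l,jk}-\kappa_{j,kl}-\kappa_{k,jl}).\end{aligned}\tag{16}$$

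*Form of the score.* The map $u\mapsto z$ is a local diffeomorphism, equal to the identity at $h=0$. We can therefore write $\dot z=h\,g(h,z)$ with $g$ smooth. The parameter derivative of $\log\det D_uz$ is $h\operatorname{div}_zg$. So (9) gives
$$\dot\ell_h=\operatorname{Tr}\big[K_h^{-1}\dot K_hK_h^{-1}(K_h-h^{-1}zz^\top)\big]+2\big[g^\top K_h^{-1}z-h\operatorname{div}_zg\big].\tag{17}$$

*Diffusion parameters.* Here $g=0$. At $h=0$ the matrix $K_h^{-1}\dot K_hK_h^{-1}$ is block diagonal, so its trace against $\Delta$ vanishes. By (15), the mean of (17) is $O(h^{3/2})$. Thus these components of $m_0$ and $m_1$ vanish.

*Drift parameters.* Now $\dot K_h=h\dot K'+O(h^2)$, and the lower left block of $\dot K'$ is $\frac1{12}P\dot Y$. By (15), the first term of (17) has mean
$$-\tfrac{h^2}6\operatorname{Tr}\big[(\dot YS^{-1})^\top\Pi H\big]+O(h^{5/2}).$$
For the second term, (11) gives
$$g(0,z)=-\psi(\tfrac12)\dot F-\tfrac12\psi(1)\big[\dot n(q,v+z_0)-\dot n(x)\big].$$
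Expand $g(h,\cdot)$ to third order in $z$. The remainder contributes $O(h^{5/2})$. Up to errors of that size, the four terms contribute as follows.

- The constant term contributes nothing. Indeed, the two blocks of $K_h^{-1}g(h,0)$ are $O(1)$ and $O(h)$, and (14) applies.
- By (15), the linear term contributes $2h^2\operatorname{Tr}[D_zg(0,0)^\top\bar K^{-1}\Delta]$. The lower left block of $D_zg(0,0)$ is $\frac14P\dot\Lambda$ and its right blocks vanish. The contribution is therefore $\frac{h^2}2\operatorname{Tr}[\dot\Lambda^\top\Pi H]$.
- Since $\psi(1)^\top\bar K^{-1}(M_h,P\tilde M)=S^{-1}M_h-6\Pi\tilde M$, the quadratic term contributes
$$-\tfrac12\sum_{i,j,k}\partial_j\partial_k\dot n_i\;\mathbb E\big[M_h^jM_h^k(S^{-1}M_h-6\Pi\tilde M)_i\big].$$
By (16), this is $h^2$ times the first term of (5).
- In the cubic term we may replace $K_h$ by $\bar K$ and $z$ by a $\mathcal N(0,h\bar K)$ vector, by Lemma 5.1(a). Its mean is then zero by Gaussian integration by parts.

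The total is $h^2B+O(h^{5/2})$, which proves the proposition. ∎

## 6 Conclusion

For the models considered here, the Strang estimator tolerates coarser sampling than was known. Its limitation is an explicit drift bias of order $h$, which in elliptic models cannot be removed by changing the splitting. Newton corrections remove the bias to any order, and trimming makes them valid for heavy tails and degenerate boundaries.

The results assume complete observations, the exact nonlinear flow, and a splitting chosen independently of the data. Theorem 4.1 excludes small mutation rates, including some simulated by PSD. We prove no new lower bound, so optimality of $\mathbf C^{-1}$ is claimed only where such a bound is already known.

## Supplementary Material: Proofs

We work under $\theta_0$ and write $\mathbb E_{k-1}$ for conditional expectation given the past at $t_{k-1}$. Let $U_k$ be the stopped increment of Section 5.1 on the $k$th step. Lemma 5.1 applies to it conditionally, with $x=X_{t_{k-1}}$.

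We use two consequences of Lenglart's inequality. A sum of nonnegative adapted variables is $O_{\mathbb P}(a_N)$ if the sum of their conditional means is. A Hilbert-valued martingale is $O_{\mathbb P}(a_N)$ if the conditional second moments of its increments sum to $O_{\mathbb P}(a_N^2)$. Both statements also hold with $o_{\mathbb P}$.

### S1 Ergodic averages

**Lemma S1.** *Assume (A1), (A2), (A5) and either (U) or (T).*

*(a) $\nu_N(\rho^l)=\tilde O(1)$ for every $l$.*

*(b) With probability tending to one, every step with $w_k=1$ is unstopped, satisfies $\sup_{t_{k-1}\le t\le t_k}|X_t-X_{t_{k-1}}|\le h^{1/3}$, and lies in the domain of Lemma 5.2.*

*(c) $\nu_N(g)\to\nu(g)$ in probability for every $\nu$-integrable $g\in\mathcal P$.*

**Proof.** For smooth $g$,
$$\frac1{Nh}\int_0^{Nh}g(X_t)\,dt-\frac1N\sum_kg(X_{t_{k-1}})=\frac1{Nh}\sum_k\int_{t_{k-1}}^{t_k}(t_k-t)\,dg(X_t).\tag{S1}$$
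By Itô's formula and (A2), the right side is $O_{\mathbb P}(h)$ if $g$ has compact support. Under (U) the same holds for all $g\in\mathcal P$, which gives (a) and (c). Under (T), part (a) is immediate.

For every $\delta>0$ we have $\max_kw_k\rho(X_{t_{k-1}})=O_{\mathbb P}(h^{-\delta})$. Under (T) this follows from the choice of $r_N$. Under (U), the $l$th power of the maximum is at most $N\nu_N(\rho^l)$, and we use (A5) with $l$ large. By Lemma 5.1(a), the conditional probabilities that a retained step is stopped or moves by more than $h^{1/3}$ sum to $\tilde O(Nh^l)$ for every $l$. This proves (b).

It remains to prove (c) under (T). Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$. For large $N$ we have $1-w_k\le1-\chi(X_{t_{k-1}})$. Applying (S1) and letting $\chi\uparrow1$ shows that $N^{-1}\sum_k(1-w_k)\to0$ in probability. Now use $|g|\le a+(|g|-a)_+$ and (A2), and let $a\to\infty$. This gives
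$$\frac1{Nh}\sum_k(1-w_k)\int_{t_{k-1}}^{t_k}|g(X_t)|\,dt\xrightarrow{\mathbb P}0.\tag{S2}$$
On the event in (b), retained steps satisfy $|g(X_t)-g(X_{t_{k-1}})|\le Cr_N^Ch^{1/3}\to0$. Part (c) follows from (A2). ∎

### S2 Proof of Lemma 3.4

By Lemma S1(b) and (13), we may replace $\ell_h$ in (4) by a long finite sum $\sum_j\ell^{(j)}$ evaluated at $U_k$. The error is $\tilde O(Nh^l)$ in $C^3(\overline\Theta)$, with $l$ as large as we wish.

Choose a Hilbert Sobolev space on $\Theta$ that embeds in $C^3(\overline\Theta)$. Lenglart's inequality in this space, with Lemmas 5.1(a) and S1(a), gives
$$\Big\|\frac1N\sum_kw_k\big(\ell^{(j)}-\mathbb E_{k-1}\ell^{(j)}\big)\Big\|_{C^3}=\tilde O(h^{j/2}N^{-1/2}).\tag{S3}$$
By (12) and Lemma 5.1, the conditional means satisfy, in $C^3$,
$$\begin{aligned}\mathbb E_{k-1}\ell^{(0)}&=\log\det\bar K+\operatorname{Tr}(\bar K^{-1}\bar K_0)+R(h,x),\\ \mathbb E_{k-1}(\ell^{(1)}+\ell^{(2)})&=hF^\top S^{-1}(F-2F_0)+h\operatorname{Tr}[\Xi(\bar K_0-\bar K)]+R(h^2,x),\end{aligned}$$
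and $\mathbb E_{k-1}\ell^{(j)}=R(h^2,x)$ for $j\ge3$.

Define
$$\mathcal L_1(\theta)=\frac{\mathcal L(\theta)-\mathcal L(\theta^{(1)}_0,\theta^{(2)})}{Nh},\qquad \mathcal L_2(\theta)=\frac{\mathcal L(\theta)-\mathcal L(\theta_0)}N,$$
and the nonnegative functions
$$\Phi_1=(F-F_0)^\top S_0^{-1}(F-F_0),\qquad \Phi_2=\operatorname{Tr}(\bar K^{-1}\bar K_0)-d-\log\det(\bar K^{-1}\bar K_0).$$
The term $\ell^{(0)}$ cancels in $\mathcal L_1$. We therefore have, in $C^3$,
$$\begin{gathered}\mathcal L_1(\cdot,\theta^{(2)}_0)=\nu_N(\Phi_1)+\tilde O(\epsilon_N),\qquad \mathcal L_2=\nu_N(\Phi_2)+\tilde O(\epsilon_N),\\ \|\mathcal L_1\|_{C^3}+\|\mathcal L_2\|_{C^3}=\tilde O(1).\end{gathered}\tag{S4}$$

We claim that, with probability tending to one,
$$\nu_N(\Phi_i)\ge c\,|\theta^{(i)}-\theta^{(i)}_0|^2\quad\text{on }\overline\Theta_i,\qquad i=1,2.\tag{S5}$$
Take smooth compactly supported functions $0\le\chi_j\uparrow1$. At the true value, $\Phi_i$ and its gradient vanish, and its Hessian integrates to $2\mathbf C_i$. So for some $j$, and hence for all larger $j$, $\nu(\chi_j\Phi_i)$ has a quadratic lower bound on a fixed neighborhood of the true value. By (A3), the increasing open sets $\{\nu(\chi_j\Phi_i)>0\}$ cover the compact complement of that neighborhood. Thus one $j$ gives a quadratic lower bound on all of $\overline\Theta_i$. By Lemma S1(c) and equicontinuity, $\nu_N(\chi_j\Phi_i)\to\nu(\chi_j\Phi_i)$ in $C^2$. Both functions vanish with their gradients at the true value, and $\Phi_i\ge\chi_j\Phi_i$. This proves (S5).

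Since $\mathcal L_2(\hat\theta_N)\le0$, (S4) and (S5) give $|\hat\theta^{(2)}_N-\theta^{(2)}_0|^2=\tilde O(\epsilon_N)$. Since $\mathcal L_1(\hat\theta_N)\le0$, the last bound in (S4) then gives $\mathcal L_1(\hat\theta^{(1)}_N,\theta^{(2)}_0)\le\tilde O(\epsilon_N^{1/2})$. Hence $|\hat\theta^{(1)}_N-\theta^{(1)}_0|^2=\tilde O(\epsilon_N^{1/2})$.

Finally, the diagonal blocks of $\mathbf C_N$ are $\nabla^2_{\theta^{(1)}}\mathcal L_1$ and $\nabla^2_{\theta^{(2)}}\mathcal L_2$, and the mixed block is $\sqrt h\,\nabla_{\theta^{(1)}}\nabla_{\theta^{(2)}}\mathcal L_1$. The remaining assertions follow from (S4), (A4) and Lemma S1(c). ∎

### S3 Proof of Lemma 3.5

Make the same polynomial replacement, and split $\nabla\mathcal L(\theta_0)$ into a martingale $\mathbf D_N\mathbf s_N$ and a sum of conditional means. By Lemma 5.1(b) and Section 5.3, each conditional mean is $\sum_{j=2}^Jh^jm_j+R(h^{J+1},x)$. This gives the stated decomposition.

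By (S3), up to $\tilde O(\sqrt h)$, the vector $\mathbf s_N$ is the sum of the conditionally centered versions of
$$-\frac{2w_k}{\sqrt N}\,\dot F^\top S^{-1}\frac{U_{k,0}}{\sqrt h}\quad\text{(drift)},\qquad -\frac{w_k}{\sqrt N}\,\frac{U_k^\top\bar K^{-1}\dot{\bar K}\bar K^{-1}U_k}{h}\quad\text{(diffusion)}.$$
By Lemma 5.1(a), we may compute the summed conditional covariances with $U_k/\sqrt h$ replaced by a $\mathcal N(0,\bar K)$ vector. The error is $\tilde O(\sqrt h)$. Linear and quadratic forms of this vector are uncorrelated. The covariance is therefore $4\nu_N$ applied to the integrands in (A4), and it tends to $4\mathbf C$ by Lemma S1(c).

The conditional fourth moments sum to $\tilde O(N^{-1})$, which gives the conditional Lindeberg condition. These are the two hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). ∎

### S4 Proofs of Theorems 3.2, 3.3 and 3.7

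**Proof of Theorem 3.2.** Consistency is part of Lemma 3.4. Let $\bar{\mathbf C}_N$ be the average of $\mathbf C_N$ over the segment from $\theta_0$ to $\hat\theta_N$. By the same lemma, $\bar{\mathbf C}_N\to2\mathbf C$, and the off-diagonal blocks of $\bar{\mathbf C}_N^{-1}$ are $\tilde O(\sqrt h)$.

With probability tending to one, $\nabla\mathcal L(\hat\theta_N)=0$. Lemma 3.5 with $J=2$ then gives
$$\mathbf D_N(\hat\theta_N-\theta_0)=\zeta_N-\bar{\mathbf C}_N^{-1}\begin{pmatrix}\sqrt{Nh}\,[h\nu_N(B)+\tilde O(h^2)]\\ \sqrt N\,\tilde O(h^2)\end{pmatrix},\qquad \zeta_N=-\bar{\mathbf C}_N^{-1}\mathbf s_N.$$
Here $\zeta_N\xrightarrow{d}\mathcal N(0,\mathbf C^{-1})$ and $\nu_N(B)=\tilde O(1)$. The off-diagonal blocks add $\tilde O(\sqrt{Nh}\,h^2)$ to the first row and $\tilde O(\sqrt N\,h^2)$ to the second. So the expansion holds with
$$b_N=-\big(\tfrac12\mathbf C_1^{-1}+o_{\mathbb P}(1)\big)\nu_N(B)+\tilde O(h).$$
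Lemma S1(c) completes the proof. ∎

**Proof of Theorem 3.3.** After normalization, the bias terms in Theorem 3.2 are $\sqrt{Nh^3}\,b_N$ and $\tilde O(\sqrt{Nh^4})$. The first is $\tilde O(\sqrt{Nh^5})$ if $B\equiv0$. All the limits follow, since under (T) we have $r_N^Ch^\delta\to0$ for every $\delta>0$. If $Nh^3\not\to0$, take a subsequence along which it has a limit in $(0,\infty]$. When $b\ne0$, the centered limit fails along this subsequence. ∎

**Proof of Theorem 3.7.** Put $e_J=\mathbf D_N(\hat\theta^{[J]}_N-\theta_0)$. We show by induction that $e_J$ is the sum of a sequence converging in law to $\mathcal N(0,\mathbf C^{-1})$ and a term $\tilde O(\sqrt{Nh}\,h^J)$. For $J=1$ this follows from Theorem 3.2.

Suppose it holds for $J-1$. Then $\hat\theta^{[J-1]}_N$ and $\hat\theta_N$ are within $\tilde O(\epsilon_N)$ of $\theta_0$. Uniformly in $\theta$,
$$\mathbf D_N^{-1}\nabla\mathcal G_J\,\mathbf D_N^{-1}=\mathbf C_N+\tilde O(h).$$
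Expand $\mathcal G_J$ at $\theta_0$ and use the Lipschitz bound of Lemma 3.4. This gives
$$e_J=-\mathbf C_N(\hat\theta_N)^{-1}\mathbf D_N^{-1}\mathcal G_J(\theta_0)+\tilde O(\epsilon_N)\,|e_{J-1}|.$$
By Lemma 3.5, $\mathbf D_N^{-1}\mathcal G_J(\theta_0)=\mathbf s_N+\tilde O(\sqrt{Nh}\,h^J)$. The last term is $\tilde O(\epsilon_N+h^{J-1}+\sqrt{Nh}\,h^J)$, and its first two parts are $o_{\mathbb P}(1)$. This completes the induction. Under either sampling condition, $\tilde O(\sqrt{Nh}\,h^J)=o_{\mathbb P}(1)$. ∎

### S5 Proof of Proposition 3.6

(a) Take $dX=-\theta X\,dt+\sqrt\gamma\,dW$ with $\theta_0>0$ and $G=0$. The Strang transition law is $\mathcal N(e^{-\theta h}x,\gamma he^{-\theta h})$, a reparametrization of the exact law. With probability tending to one,
$$\hat\theta_N=\hat\theta^{\rm ML},\qquad \hat\gamma_N=\hat\gamma^{\rm ML}\,\frac{\sinh(\hat\theta_Nh)}{\hat\theta_Nh}=\hat\gamma^{\rm ML}+\tfrac16\gamma_0\theta_0^2h^2+o_{\mathbb P}(h^2).$$
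Next take $dX=(\theta-X)\,dt+dW$ with $\theta_0\neq0$, $G=-x$ and $n=\theta$. Comparing the conditional means gives
$$\hat\theta_N=\hat\theta^{\rm ML}\,\frac{\tanh(h/2)}{h/2}=\hat\theta^{\rm ML}-\tfrac1{12}\theta_0h^2+o_{\mathbb P}(h^2).$$
In these Gaussian autoregressions, the explicit maximum likelihood estimators satisfy the centered limit theorem whenever $h\to0$ and $Nh\to\infty$. The conditions $Nh^4\to0$ and $Nh^5\to0$ are therefore necessary in the first and second model, respectively.

(b) The true drift matrix has characteristic polynomial $(s+1)^3$, so $X$ is an ergodic Gaussian process. Let $A$ be the linear part of the splitting. The covariance $\Omega_h$ does not depend on $\theta$, the Jacobian determinant is one, and
$$Z=X_h-e^{Ah}x+\theta y,\qquad y=\tfrac h2\big(X^1_he_3+x^1e^{Ah}e_3\big).$$
Thus the objective function is quadratic in $\theta$.

Put $\mathsf D=\operatorname{diag}(h^{-2},h^{-1},1)$ and $\varphi(s)=(s^2/2,s,1)^\top$, and define
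$$\mathsf G=\int_0^1\varphi\varphi^\top ds,\qquad a=\int_0^1\varphi\,ds,\qquad \tilde a=\tfrac12\big(\varphi(0)+\varphi(1)\big).$$
Then $h^{-1}\mathsf D\Omega_h\mathsf D=\mathsf G+O(h)$. In $L^2$, uniformly over the steps,
$$\mathsf Dy=hx^1\tilde a+O(h^2),\qquad \mathsf D(X_h-e^{Ah}x)=\xi-hx^1a+O(h^2),$$
where $\xi$ is a martingale increment of size $\sqrt h$. Dividing the normal equation by $Nh$ shows that its solution tends to $\tilde a^\top\mathsf G^{-1}a/\tilde a^\top\mathsf G^{-1}\tilde a$. Now $\mathsf Ge_3=a$, $\tilde a=a+e_1/12$ and $(\mathsf G^{-1})_{11}=720$. The limit is $1/(1+720/144)=1/6$, which lies in $\Theta$. ∎

### S6 Proofs of Theorems 4.1 and 4.2

We use the following criterion (Meyn and Tweedie, 1993, Theorems 2.1 and 4.2). Suppose that compact sets are petite and that $\mathcal V\ge0$ is smooth with compact sublevel sets. Suppose also that $\mathbb L\mathcal V\le-cg$ outside a compact set, for a continuous $g\ge1$. Then the process is nonexplosive and positive Harris recurrent, and $\nu(g)<\infty$. Positive Harris recurrence implies (A2) (Revuz and Yor, 1999, Theorem X.3.12).

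In both examples, Hörmander's condition gives continuous transition densities. By the support theorem, every open set is reached with positive probability from every point. For the oscillator this holds because $S>0$, so a control can make $Q$ follow any smooth path with the given initial position and velocity. Hence compact sets are petite (Mattingly, Stuart and Higham, 2002, Lemma 2.3), and $\nu$ has full support.

In both examples, $F$ and $S$ depend linearly and injectively on their parameters. Full support then gives (A3), and it gives positive definiteness of $\mathbf C$ once $\mathbf C$ is finite.

**Proof of Theorem 4.1.** We have $S^{-1}=\operatorname{diag}(x)^{-1}+\mathbf 1\mathbf 1^\top/x_L$, which gives (A1). For $\mathcal V=-\sum_{i\le L}\log x_i$,
$$\mathbb L\mathcal V\le-\Big(\min_{i\neq j}\pi_{ij}-\tfrac12\Big)\sum_{i\le L}x_i^{-1}+C.$$
The criterion gives (A2) and $\nu(\sum_ix_i^{-1})<\infty$, so $\mathbf C$ is finite.

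The tensor
$$\kappa_{j,kl}=\delta_{jk}\delta_{kl}x_j-\delta_{kl}x_jx_k-\delta_{jk}x_jx_l-\delta_{jl}x_jx_k+2x_jx_kx_l$$
is symmetric in its three indices. So (5) becomes $B=-\frac34\sum_{i,j,k}\partial_j\partial_k\dot n_i\,\partial_iS_{jk}$. The formula for $B$ follows from $\partial_j\partial_kn_i=-\delta_{ij}\lambda_k-\delta_{ik}\lambda_j$ and $\sum_i\partial_iS_{ik}=1-Lx_k$. ∎

**Proof of Theorem 4.2.** On $\overline\Theta$, $S$ is comparable to $1+v^2$, which gives (A1). Choose a potential $\mathcal U\ge1$ with $F_0=-\eta v-\mathcal U'(q)$. As is usual for Langevin equations (Mattingly, Stuart and Higham, 2002), we add a cross term to the energy:
$$\mathcal V=\tfrac12(v+\varepsilon q)^2+\mathcal U(q).$$
This function is comparable to $1+v^2+q^4$. For $1\le p<\frac12+\eta/\alpha$ and small $\varepsilon>0$, the inequality $(v+\varepsilon q)^2\le2\mathcal V$ gives
$$\mathbb L\mathcal V^p\le p\mathcal V^{p-1}\big[-(\eta-\varepsilon)(v^2+\varepsilon qv)-\varepsilon q\,\mathcal U'+(p-\tfrac12)S\big]\le-c\mathcal V^p+C.\tag{S6}$$
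The value $p=1$ is allowed because $\alpha<2\eta$.

The function $\phi(v)=\int_0^vS(s)^{-1}ds$ is bounded, and
$$\mathbb L(q^3\phi)=3q^2v\phi+q^3\,\frac{F_0-S'/2}{S}\le\frac{a_3}2\,\frac{q^6}S+C\mathcal V.$$
Apply the criterion to $\mathcal V+\delta q^3\phi$ with small $\delta>0$. This gives (A2) and
$$\nu(\mathcal W)<\infty,\qquad \mathcal W=\mathcal V+q^6/S.\tag{S7}$$
The integrands in (A4) are bounded by $C\mathcal W$, so $\mathbf C$ is finite.

In (5) we have $\Lambda=0$, $\Pi=1/S$, $H=-nS'$ and $\dot Y=-\dot GS'$. This gives the formula for $B$ and the bound $|B|\le C\mathcal V$. For $n=a_3q^3+a_2q^2$,
$$a_3B_{a_1}+a_2B_{a_0}=-\tfrac16q^2(a_3q+a_2)^2(S'/S)^2.$$
The right side has a negative integral, so $b\ne0$.

Finally, suppose that $\nu$ has all moments. Put $\mathcal E=v^2/2+\mathcal U$, $\sigma=v^2/\mathcal E\in[0,2]$ and $\varphi=\mathcal E^p-p\mathcal E^{p-1}qv$. As $|x|\to\infty$, we have $\varphi\sim\mathcal E^p$ and
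$$\mathbb L\varphi=p\,\mathcal E^p\big[\tfrac12(p-1)\alpha\sigma^2+(\tfrac\alpha2-\eta-3)\sigma+4+o(1)\big].$$
For large $p$ this is positive outside a compact set. For large $a$, the function $g=(\varphi-a)_+^3$ therefore satisfies $\mathbb Lg\ge0$, with strict inequality on a nonempty open set. But $g$ and its first two derivatives grow polynomially, so stationarity gives $\nu(\mathbb Lg)=0$. This contradicts full support. ∎

### S7 Proof of Theorem 4.3

We show that the transitions removed by trimming are negligible.

*Localization.* By (S6) and optional stopping, $\sup_{t\le Nh}\mathcal V(X_t)=O_{\mathbb P}((Nh)^{1/p})$. In the first case of the theorem, $Nh=O(h^{-2})$ and we may take $p>3/2$. In the second, $Nh=O(h^{-4/3})$ and we may take $p>1$. In both cases the supremum is $o_{\mathbb P}(h^{-4/3})$. It thus suffices to consider steps that start at a point $x$ with $\mathcal V(x)\le\delta h^{-4/3}$, for a small fixed $\delta$.

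Put $\bar q=1+|q|$, $\bar v=(1+v^2)^{1/2}$ and $\omega=\bar q^2+\bar q^3/\bar v$. Then
$$\omega^2\le C\mathcal W,\qquad h\omega\le C\delta^{3/4},\qquad h\bar v\le Ch^{1/3}.$$
Also $F$, $n$ and $\bar vn'$ are $O(\bar v\omega)$, $\mathbb LS=O(\bar v^2\omega)$, and $\mathbb L^2S=O(\bar v^2\omega^2)$.

Within a step, switch off the noise when $|M_t|$ reaches $\bar v/4$. For small $\delta$ this ensures $|V_t-v|\le\bar v/2$ and $|Q_t-q|\le2h\bar v$, so $\bar v$ and $\omega$ change by bounded factors. The switch has conditional probability $O(h^l)$ for every $l$. It therefore affects conditional moments only by $O(h^l)$, and with probability tending to one it never occurs. Below, $O(\cdot)$ is uniform in $x$, holds in every conditional $L^l$, and refers to the $C^3(\overline\Theta)$ norm for functions of $\theta$.

*One step.* Let $A$ be the drift matrix of the Pearson component, and put $\Psi_t=\mathsf T_he^{A(h-t)}e_2$. Then $\Psi_t=\psi(t/h)+O(h)$. The flow is $f_t(q,v)=(q,v+tn(q))$ and has Jacobian determinant one. Variation of constants gives
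$$K_h=\frac1h\int_0^h\Psi_t\Psi_t^\top\,(e^{t\mathbb L^{[1]}}S)(x^+)\,dt,\qquad z=\int_0^h\Psi_t\,dM_t+\int_0^h\Psi_t\,(F_0-F)(X_t)\,dt+\varrho,$$
where
$$\varrho=\int_0^h\Psi_tn(Q_t)\,dt-\tfrac h2\big[\Psi_0n(q)+\Psi_hn(Q_h)\big].$$
The trapezoidal rule is exact for $\psi(t/h)n(q)$, so $\varrho=O(h^2\bar v\omega)$. Moreover $Q_t-\mathbb EQ_t=O(h^{3/2}\bar v)$, so $\varrho-\mathbb E\varrho=O(h^{5/2}\bar v\omega)$. Taylor's formula gives
$$(e^{t\mathbb L^{[1]}}S)(x^+)=S+\tfrac h2nS'+t\,\mathbb L^{[1]}S+O(h^2\bar v^2\omega^2).\tag{S8}$$
Hence $K_h=\bar K+O(h\bar v^2\omega)$, and $K_h$ is comparable to $\bar v^2I$ for small $\delta$.

With $\xi=\int_0^h\psi(t/h)\,dM_t$, we have $z=\xi+h\psi(\frac12)(F_0-F)(x)+O(h^{3/2}\bar v\omega)$. Inserting this into (9) yields
$$\ell_h=\log\det\bar K+h^{-1}\xi^\top\bar K^{-1}\xi+2\,\frac{F_0-F}{S}\,M_h+O(h\omega^2).\tag{S9}$$

*The score at $\theta_0$.* Now $z=\int_0^h\Psi_t\,dM_t+\varrho=O(\sqrt h\,\bar v)$ and $\mathbb Ez=O(h^2\bar v\omega)$. Comparing (S8) with $\mathbb ES(V_t)=S+t\mathbb LS+O(h^2\bar v^2\omega^2)$ gives
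$$h^{-1}\mathbb Ezz^\top-K_h=-\frac h{12}\,nS'\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(h^2\bar v^2\omega^2).$$
For every parameter coordinate, $K_h^{-1}\dot K_hK_h^{-1}$ is the sum of a diagonal matrix $O(\bar v^{-2})$ and a term $O(h\omega\bar v^{-2})$. The diagonal part is absent for drift coordinates. So the trace term in (17) has mean $O(h^2\omega^2)$.

For drift coordinates, the other term of the score is $2h^{-1}\dot z^\top K_h^{-1}z$. Here $\dot z=O(h\bar v\omega)$. By the definition of $Z$, the only random part of $\dot z$ is $-\frac h2\psi(1)\dot n(Q_h)$, so $\dot z-\mathbb E\dot z=O(h^{5/2}\bar v\omega)$. This term therefore also has mean $O(h^2\omega^2)$. Altogether, at $\theta_0$,
$$|\mathbb E\nabla_\theta\ell_h|\le Ch^2\omega^2,\qquad \mathbb E|\nabla_{\theta^{(1)}}\ell_h|^2\le Ch\omega^2,\qquad \mathbb E|\nabla_{\theta^{(2)}}\ell_h|^2\le C.\tag{S10}$$

*Summation.* Fix $r_N$ as in (T). Let $\mathcal L$ be the trimmed objective function and $\mathcal L+\mathcal T$ the untrimmed one. We have $\omega^2(X_{t_{k-1}})\le C\mathcal W(X_t)$ throughout each step. So (S7), (A2) and (S2) give
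$$\frac1N\sum_k\omega^2(X_{t_{k-1}})=O_{\mathbb P}(1),\qquad \frac1N\sum_k(1-w_k)\,\omega^2(X_{t_{k-1}})=o_{\mathbb P}(1).$$

The first two terms of (S9) do not depend on $\theta^{(1)}$, and their parameter derivatives are $O(1)$. The third is a martingale increment of size $O(\sqrt h\,\omega)$ in every Sobolev norm on $\Theta$. Consequently the functions $\mathcal L_1,\mathcal L_2$ of Section S2 are $o_{\mathbb P}(1)$ in $C^3$ when formed from $\mathcal T$. They are $O_{\mathbb P}(1)$ in $C^3$ when formed from $\mathcal L+\mathcal T$.

Thus (S4) holds for $\mathcal L+\mathcal T$, with $o_{\mathbb P}(1)$ in place of $\tilde O(\epsilon_N)$ and $O_{\mathbb P}(1)$ in place of $\tilde O(1)$. The argument of Section S2 shows that the untrimmed estimator is consistent and that its averaged normalized Hessian tends to $2\mathbf C$.

By (S10),
$$\mathbf D_N^{-1}\nabla\mathcal T(\theta_0)=o_{\mathbb P}\big(1+\sqrt{Nh^3}\big)=o_{\mathbb P}(1).$$
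Lemma 3.5 now shows that the normalized untrimmed score converges in law to $\mathcal N\big((\sqrt{c_*}\,\nu(B),0),4\mathbf C\big)$. Expanding the score equation at $\theta_0$ gives (6). ∎
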